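# Non-Parametric Detection of the Number of Signals in Unknown Structured Noise: The Limit of Detection and How to Attain It

Claude

*Autonomous unpublished manuscript*

***Abstract*—In white noise, an array of $p$ sensors with $n$ snapshots can count the signals stronger than $\sigma^2\sqrt{p/n}$. This paper determines what replaces that limit when the noise covariance is an unknown member of a given linear space, with eigenvalues bounded above and below. The space must contain the identity and have dimension $o(np)$, and is otherwise arbitrary. We consider real Gaussian data, a bounded number of signals with independent isotropic Gaussian steering vectors, and $p\to\infty$ with $p=O(n)$. The limit is $\sqrt{p/(\kappa n)}$, where $\kappa$, assumed bounded away from zero, is the norm of an explicit operator built from the efficient Fisher information. Below the limit, no procedure is consistent uniformly near the true noise covariance. Above it, a polynomial-time estimator is consistent, under a slowly growing cap on the ratio of the strongest signal to the limit. For $p/n\to0$ we also find the optimal power for detecting one signal below the limit, and we remove the cap under an explicit condition on the space. Not knowing the noise leaves the limit unchanged if and only if the space has dimension $o(p^2)$.**

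***Index Terms*—Colored noise, cycle statistics, detection, nuisance parameters, number of signals, phase transition.**

## I. Introduction

Most methods for counting the sources seen by an array, starting with the information theoretic criteria of [2], assume spatially white noise. Under that assumption, Kritchman and Nadler [1] asked how strong a signal must be in order to be counted. They identified the phase transition of the largest sample eigenvalue [3] as the limit of detection, and analyzed an estimator that attains it. They closed by asking for a counterpart for heterogeneous sensors with unknown noise structure.

The difficulty is that sample eigenvalues do not distinguish a signal from a departure of the noise from whiteness. Some knowledge of the noise is therefore needed, and it is usually a linear constraint [4]. The covariance is diagonal for uncalibrated sensors [5], block diagonal for separated subarrays, banded for short-range noise [6], and Toeplitz for a stationary field on a uniform line. Such a model can have of order $p^2$ unknown parameters, far more than the signals have.

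Three questions follow. 1) For a given linear noise model, what signal strength is needed by the best procedure that uses the raw observations? 2) Can this limit be attained efficiently, without noise-only samples? 3) What is the best achievable power below the limit?

We answer these questions for a general noise model, under the assumptions of Section II-A. Section II associates with the model a number $\kappa$ and a limit of detection $\sqrt{p/(\kappa n)}$. Section III shows that weaker signals cannot be counted consistently, and constructs an estimator. Section IV proves that the estimator attains the limit, under a cap on the strongest signal. For $p/n\to0$, it also gives the optimal power below the limit, and removes the cap for a large class of models. Section V contains examples, and Section VI lists what remains open. All proofs are in the Appendix.

## II. Structured Noise, Efficient Information and Earlier Results

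*Notation:* $\mathrm{Sym}$ is the space of real symmetric $p\times p$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}XY$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The first two are also used for linear maps of matrices. The map $X\mapsto HXH$ is written $H\otimes H$. The orthogonal projection onto a subspace $V$ is $P_V$. Positive constants $c,C$ do not depend on $p,n$.

### A. Problem Formulation

We observe $n$ snapshots

$$x_i=\sum_{j=1}^K\sqrt{\lambda_j}\,a_js_{ji}+z_i,\qquad a_j\sim\mathcal N(0,I/p),\quad s_{ji}\sim\mathcal N(0,1),\quad z_i\sim\mathcal N(0,\Psi), \tag{1}$$

where all variables on the right are independent. The number of signals $K$ is at most a known constant $\bar K$, and $\lambda_1\ge\dots\ge\lambda_K>0$. Given the steering vectors, the snapshots have covariance $\Sigma=\Psi+\sum_j\lambda_ja_ja_j^T$. Correlated Gaussian signals reduce to (1) by a rotation, with $\lambda_j$ the eigenvalues of their covariance.

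The *noise model* is a known linear space $\mathcal L\subset\mathrm{Sym}$ of dimension $d$, with $I\in\mathcal L$. The unknown noise covariance belongs to

$$\mathcal L_b=\{\Psi\in\mathcal L:\ b^{-1}I\preceq\Psi\preceq bI\}$$

for a known constant $b$. Throughout,

$$p\to\infty,\qquad p=O(n),\qquad d=o(np). \tag{2}$$

When $p/n\to0$, every noise model satisfies (2). The model, the noise covariance and the strengths may vary arbitrarily with $p$, so the limit statements below are uniform in these quantities. We write

$$\gamma=\sqrt{p/n},\qquad\theta_j=\lambda_j/\gamma .$$

The isotropic law of $a_j$ expresses ignorance of the array manifold. Some averaging over directions is unavoidable: under diagonal noise, a signal received by only one sensor is indistinguishable from noise.

### B. Mathematical Preliminaries: The Information Operator and the Limit of Detection

For $H\succ0$, choose a basis $\{B_u\}$ of $\mathcal L^\perp$ with $\operatorname{Tr}(B_uHB_vH)=\delta_{uv}$, and define

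$$\mathcal J_H(X)=\sum_uB_u\langle B_u,X\rangle. \tag{3}$$

This operator vanishes on $\mathcal L$. On $\mathcal L^\perp$ it is the inverse of the compression of $H\otimes H$. Moreover,

$$\langle X,\mathcal J_HX\rangle=\min_{L\in\mathcal L}\|H^{-1/2}(X-L)H^{-1/2}\|_F^2,\qquad\mathcal J_H(H\otimes H)\mathcal J_H=\mathcal J_H. \tag{4}$$

Thus $\frac n2\mathcal J_\Psi$ is the Fisher information about the covariance that remains after the noise parameters are eliminated.

Call a self-adjoint operator $\mathcal J$ on $\mathrm{Sym}$ *admissible* if $0\preceq\mathcal J\preceq C\,\mathrm{Id}$ and $\mathcal J(I)=0$. The operator $\mathcal J_H$ is admissible when $H\succeq I/b$. Every admissible operator has the form (3) for some symmetric $B_u$. We associate with it a self-adjoint map on all $p\times p$ matrices, and the following numbers:

$$\mathcal S(Q)=\frac2p\sum_uB_uQB_u,\qquad\kappa=\|\mathcal S\|,\qquad\mu_2=\tfrac12\operatorname{Tr}\mathcal S^2,\qquad\mu_k=\operatorname{Tr}\mathcal S^k\quad(k\ge3). \tag{5}$$

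All $\mu_k$ are nonnegative, since $\operatorname{Tr}\mathcal S^k=(2/p)^k\sum[\operatorname{Tr}(B_{u_1}\cdots B_{u_k})]^2$.

The entries of $\mathcal S$ are those of $2\mathcal J/p$, rearranged. This fact and the resolvent identity give, for $H,\Psi$ with spectra in $[1/b,b]$,

$$\|\mathcal S\|_F\le C,\qquad\|\mathcal S-\mathcal S'\|_F=\tfrac2p\|\mathcal J-\mathcal J'\|_F,\qquad\|\mathcal J_H-\mathcal J_\Psi\|_F\le C\sqrt p\,\|H-\Psi\|_F. \tag{6}$$

In particular, changing $\mathcal J$ by $o(p)$ in Frobenius norm changes $\kappa$ and each $\mu_k$ by $o(1)$.

Let $\kappa(\Psi)$ be the value of $\kappa$ for $\mathcal J_\Psi$. We shall show that the asymptotic limit of detection is

$$\boxed{\ \lambda_{\rm DET}=\sqrt{\frac{p}{\kappa(\Psi)\,n}}\ } \tag{7}$$

The role of $\mathcal S$ is that it governs the spectrum of $M_a=\mathcal J(aa^T)$, the part of a signal that the noise model cannot absorb.

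*Lemma 1:* Let $\mathcal J$ be admissible, and let $a,a_1,\dots,a_K$ be independent $\mathcal N(0,I/p)$ vectors.

(i) $\operatorname{Tr}M_a=0$ and $\|M_a\|\le\kappa+o_P(1)$. For every fixed matrix $X$, $\mathbb E\|XM_a\|_F^2\le C\|X\|_F^2/p$.

(ii) For fixed $k\ge2$ and $0\le\theta_j\le t$,
$$\mathbb E\operatorname{Tr}\Big(\sum_j\theta_jM_{a_j}\Big)^k=\mu_k\sum_j\theta_j^k+O(t^kp^{-1/2}).$$

### C. Previous Work

For white noise, Onatski, Moreira and Hallin [7] proved that the eigenvalue transition is a barrier for invariant tests, and found the optimal power below it. For a *known* colored covariance, Zhang and Mondelli [8] found the threshold for estimating one signal, and showed that whitening is suboptimal. For unknown noise, eigenvalue transitions are known when noise-only samples are available [9], and for the canonical correlations of two subarrays [10].

The closest results concern a rank-one matrix in additive Gaussian noise with known, unequal variances. For block variance profiles the threshold is a top eigenvalue of the profile [11], [12], and spectral methods attain it [13], [14]. The last paper also treats isotropic correlated noise. De and Kunisky [15] proved lower bounds for general profiles, without a matching test. In the present problem the noise is unknown, and eliminating it couples the matrix entries in an arbitrary way. We know of no earlier sharp limit for a general linear noise model.

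Several tools are borrowed. Cycle statistics estimate spectral moments in [16] and describe likelihood ratios of spiked models in [17]. Proving optimality by matching their variance to a second moment is the method of [18]. We control selection bias by mutual information as in [19]. Our treatment of strong signals adapts minimum trace factor analysis [20] and inexact dual certificates [21].

## III. Detection in Unknown Noise by Cycle Statistics

### A. Motivation: The Second Moment of the Likelihood Ratio

Consider one signal of strength $\theta\gamma$, with $p\ll n$. Once the noise parameters are eliminated, the second moment of the likelihood ratio is approximately

$$\mathbb E_{a,a'}\exp\{\tfrac12p\theta^2a'^TM_aa'\}=\mathbb E_a\det(I-\theta^2M_a)^{-1/2},$$

where $a$ is restricted to typical values. By Lemma 1 this is bounded when $\theta^2\kappa<1$, that is, below (7). The following theorem makes this precise. Let $\Pr_{\Psi,K}$ be the law of the data (1), and $\Pr_{\Psi,K-1}$ the law with the last signal removed.

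*Theorem 1:* Assume (2). Let $\Psi_0\in\mathcal L_b$, $K\ge1$, $\theta_K=O(1)$ and $\limsup\theta_K^2\kappa(\Psi_0)<1$. The other strengths are arbitrary. For every fixed $0<\zeta<1/b$ and every estimator $\hat K$, even one that is given $\Psi_0$ and the strengths,

$$\liminf\ \sup_{\Psi\in\mathcal L,\ \|\Psi-\Psi_0\|\le\zeta}\Big[\Pr\nolimits_{\Psi,K-1}\{\hat K\ne K-1\}+\Pr\nolimits_{\Psi,K}\{\hat K\ne K\}\Big]>0 .$$

### B. The Estimation Algorithm

One signal can contribute several large eigenvalues to $\mathcal J(\Sigma)$, so counting eigenvalues does not count signals. Lemma 1(ii) suggests another route: estimate the power sums of the strengths, and recover the count from them.

The first $n_0$ snapshots are used to form a noise estimate $\hat\Psi$, described in Section III-C. Put $\hat{\mathcal J}=\mathcal J_{\hat\Psi}$, with associated numbers $\hat\kappa,\hat\mu_k$. Divide the other snapshots into $m=\lceil\log p\rceil$ blocks of size $n_1=\lfloor(n-n_0)/m\rfloor$, with sample covariances $S_1,\dots,S_m$. Set $Y_i=\gamma^{-1}\hat{\mathcal J}(S_i)$ and

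$$Z_k=\frac1{(m)_k}\sum_{i_1,\dots,i_k\ \rm distinct}\operatorname{Tr}(Y_{i_1}\cdots Y_{i_k}), \tag{8}$$

where $(m)_k=m(m-1)\cdots(m-k+1)$. Since $\hat{\mathcal J}(\Psi)=0$ exactly, the noise contributes nothing to the mean of $Y_i$, whatever the error in $\hat\Psi$.

The next lemma describes the fluctuations of (8).

*Lemma 2:* Let $\mathcal J$ be admissible, and let $Y_i=\Theta+\sqrt m\,W_i$ with $\Theta\in\mathrm{Sym}$ deterministic. Suppose that the $W_i\in\mathrm{Sym}$ are i.i.d. and centered, with covariance operator $(2/p)\mathcal K$, and that their entries are polynomials of degree at most two in Gaussian variables. Assume

$$\|\mathcal K-\mathcal J\|_F=o(p),\qquad\|\mathcal K\|+\|\Theta\|_F\le p^{o(1)}.$$

Then for fixed $k\ge2$, $Z_k=\operatorname{Tr}\Theta^k+Z_k^\circ+o_P(1)$. Each joint moment of $Z_2^\circ,Z_3^\circ,\dots$ differs by $o(1)$ from that of independent $\mathcal N(0,2k\mu_k)$ variables.

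Choose a margin $\varepsilon>0$ and an even integer $r\ge4$. For $i=1,\dots,\bar K$, compute

$$\hat P_i=\Big(\frac{\sqrt{\hat\kappa}}{1+\varepsilon/2}\Big)^{ri}\frac{Z_{ri}}{\hat\mu_{ri}}. \tag{9}$$

Newton's identities convert these estimated power sums into estimated elementary symmetric functions. The estimator selects the largest one:

$$\sum_{k\ge0}\hat e_kz^k=\exp\Big\{\sum_{i=1}^{\bar K}(-1)^{i-1}\hat P_i\frac{z^i}i\Big\},\qquad\hat K=\arg\max_{0\le k\le\bar K}\hat e_k. \tag{10}$$

If $\hat\kappa=0$, set $\hat K=0$. The longest cycle used has length $\bar k=r\bar K$. The computation consists of linear algebra in dimension $p^2$ and $O(m^{\bar k})$ matrix products, so it takes polynomial time.

### C. Noise Estimation

Let $\omega=\min(p,np/d)$, which tends to infinity. Choose a sequence $t$, which sets the dynamic range of the estimator, and define $q$ and $n_0$ as follows:

$$t\to\infty,\quad t=\omega^{o(1)},\qquad q=2\bar k+3,\qquad n_0=\lfloor n/t^q\rfloor. \tag{11}$$

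With $S_0$ the sample covariance of the first $n_0$ snapshots, put

$$\hat\Psi=\operatorname{clip}(P_{\mathcal L}S_0), \tag{12}$$

where clip moves each eigenvalue to the nearest point of $[1/b,b]$.

These snapshots contain the signals, so $\hat{\mathcal J}$ depends on the steering vectors and Lemma 1 does not apply directly. The choice of $n_0$ makes this dependence harmless. Call signal $j$ *weak* if $\theta_j\le t$.

*Lemma 3:* Assume (2) and (11).

(i) If all signals are weak, then $\|\hat\Psi-\Psi\|_F^2=o_P(p)$.

(ii) Let $\hat{\mathcal J}$ be any operator computed from the first $n_0$ snapshots and admissible with a nonrandom constant. Whatever the strengths of the other signals, for $2\le k\le\bar k$,
$$\operatorname{Tr}\Big(\sum_{j\ \rm weak}\theta_j\hat{\mathcal J}(a_ja_j^T)\Big)^k=\hat\mu_k\sum_{j\ \rm weak}\theta_j^k+o_P(1).$$

## IV. Consistency and Optimal Performance

### A. Consistency

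*Theorem 2:* For all $\varepsilon,\alpha>0$ there is an $r=r(\varepsilon,\alpha,\bar K)$ with the following property. Assume (2) and (11), $\Psi\in\mathcal L_b$, $\liminf\kappa(\Psi)>0$, and $\lambda_j\le t\sqrt{p/n}$ for all $j$. Then with probability at least $1-\alpha-o(1)$,

$$\#\{j:\lambda_j\ge(1+\varepsilon)\lambda_{\rm DET}\}\ \le\ \hat K\ \le\ \#\{j:\lambda_j>\lambda_{\rm DET}\}. \tag{13}$$

If $r\to\infty$ slowly enough, (13) holds with probability tending to one. In that case $\Pr\{\hat K=K\}\to1$ whenever $K=0$ or $\lambda_K\ge(1+\varepsilon)\lambda_{\rm DET}$.

Theorems 1 and 2 together show that (7) is the limit of detection, including its constant. The cap in Theorem 2 allows every strength that is a bounded multiple of the limit. If $p/n$ is bounded away from zero, it allows all fixed strengths.

### B. Optimal Power Below the Limit

Consider testing no signal against one signal of strength $\theta\gamma$, where $\theta^2\kappa<1$. Define

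$$v=\sum_{k\ge2}\frac{\theta^{2k}\mu_k}{2k}=-\frac12\log\det(\mathrm{Id}-\theta^2\mathcal S)-\frac{\theta^4}8\operatorname{Tr}\mathcal S^2. \tag{14}$$

The second expression uses $\operatorname{Tr}\mathcal S=0$. Let $\Phi$ be the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha<1$.

*Theorem 3:* Let $p\to\infty$, $p/n\to0$ and $\Psi_0\in\mathcal L_b$. Fix $\theta>0$, and suppose that $\theta^2\kappa(\Psi_0)$ stays in a compact subset of $(0,1)$. Compute $v$ at $\Psi_0$, and let

$$\mathcal U=\{\Psi\in\mathcal L:\|\Psi-\Psi_0\|\le2(p/n)^{1/8}\}.$$

(i) If a test has false alarm probability at most $\alpha+o(1)$ uniformly on $\mathcal U$, then its worst power over $\mathcal U$ is at most $\Phi(\sqrt v-z_\alpha)+o(1)$.

(ii) Use $2b$ in place of $b$ in (12), let $\bar k\to\infty$ slowly enough, and put
$$Z=\sum_{k=2}^{\bar k}\frac{\theta^kZ_k}{2k},\qquad\hat v=\sum_{k=2}^{\bar k}\frac{\theta^{2k}\hat\mu_k}{2k}.$$
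The test $Z>z_\alpha\sqrt{\hat v}$, which does not use $\Psi_0$, has false alarm probability $\alpha+o(1)$ and power $\Phi(\sqrt v-z_\alpha)+o(1)$, uniformly on $\mathcal U$.

For $\mathcal L=\operatorname{span}\{I\}$ and $\Psi_0=I$, each $\mu_k$ tends to one. Then $v\to-\frac12[\log(1-\theta^2)+\theta^2]$, which is the formula of [7].

### C. The Case of Arbitrarily Strong Signals

Strong signals can be removed before (10) is applied. Let $\{L_u\}$ be an orthonormal basis of $\mathcal L$, and define

$$\Pi=P_{\mathcal L^\perp},\qquad\Omega=\frac2p\sum_uL_u^2,\qquad\nu=\|\Omega\|.$$

If $\mathcal L$ consists of all matrices with a given sparsity pattern, whose graph has maximum degree $\Delta$, then $\nu=(\Delta+2)/p$. For a subspace $V\subset\mathbb R^p$, let

$$\mathbb T_V=\{X\in\mathrm{Sym}:P_{V^\perp}XP_{V^\perp}=0\}.$$

For a given $t$, set $\tau=t^q\gamma$ and solve the semidefinite program

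$$\hat R\in\arg\min\{\langle I-\Omega,R\rangle:\ R\succeq0,\ \|\Pi(S_0-R)\|\le\tau\}. \tag{15}$$

Let $U$ be the span of the eigenvectors of $\hat R$ with eigenvalues above $t\tau$. Compute (12) from $S_0-\hat R$, form $\hat{\mathcal J}$ with the enlarged model $\mathcal L+\mathbb T_U$, and add $\dim U$ to the estimate (10). Call the result $\hat K(t)$. The final estimate is the median of $\hat K(t_0),\dots,\hat K(t_{2\bar K})$, where

$$t_0=\log\min(p,n/p),\qquad t_{i+1}=t_i^{3q}.$$

*Theorem 4:* Let $p\to\infty$, $p/n\to0$, $\Psi\in\mathcal L_b$ and $\limsup\nu<1/2$. Then $\liminf\kappa(\Psi)>0$, and the median estimator satisfies the conclusions of Theorem 2 with no upper bound on the signal strengths.

The value $1/2$ is the natural boundary for a method that first estimates the signal covariance. For two equal subarrays $\nu\to1/2$. There the two halves of a steering vector can be rescaled reciprocally without changing $\Pi(aa^T)$.

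## V. Examples

Put $\kappa_0=p^{-1}\operatorname{Tr}\Psi^{-2}$. The limit for a known noise covariance is $\sqrt{p/(\kappa_0n)}$, in agreement with the estimation threshold of [8]. Indeed, the argument in Case 2 of the proof of Theorem 1 keeps $\Psi$ fixed, and Theorem 2 applies with $\mathcal L=\operatorname{span}\{I,\Psi\}$.

*Corollary 1:* For $\Psi\in\mathcal L_b$,
$$|\kappa-\kappa_0|\le\frac{2b^2\sqrt d}p+o(1),\qquad\kappa^2\le\kappa_0^2-\frac{2d}{b^4p^2}+o(1).$$
Hence (7) is asymptotic to the limit for known noise if and only if $d=o(p^2)$.

*Heterogeneous sensors:* For unknown diagonal noise with variances $\sigma_i^2$,

$$\lambda_{\rm DET}\sim\Big(\frac1p\sum_i\sigma_i^{-4}\Big)^{-1/2}\sqrt{\frac pn}.$$

For equal variances this is the limit of [1]. Corollary 1 also covers Toeplitz noise, and bands or blocks of width $o(p)$.

*Dense correlation patterns ($p\ll n$):* Let $G_{ij}=1$ if the model declares the noise at sensors $i\ne j$ uncorrelated, and $G_{ij}=0$ otherwise. Suppose that the true noise happens to be diagonal. The $B_u$ are then $(e_ie_j^T+e_je_i^T)/(\sqrt2\sigma_i\sigma_j)$, over pairs with $G_{ij}=1$, and

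$$\kappa=p^{-1}\big\|(G_{ij}\sigma_i^{-2}\sigma_j^{-2})_{ij}\big\|+O(1/p).$$

At $\Psi=I$, a model with $h$ equal subarrays has $\kappa\to1-1/h$. Two subarrays containing fractions $f$ and $1-f$ of the sensors give $\kappa\to\sqrt{f(1-f)}$. This matches the canonical correlation transition of [10] as $p/n\to0$. A regular pattern with the same number of parameters gives $2f(1-f)$, so the parameter count alone does not determine the limit.

*Additive noise with correlated entries:* The same lemmas apply to the additive model of [11]–[15] with a Gaussian spike, without independence or block structure.

*Corollary 2:* Let $\mathcal J$ be admissible and $\theta>0$ fixed. Let $W$ be centered Gaussian with covariance $(2/p)\mathcal J$, and let $a\sim\mathcal N(0,I/p)$ be independent of $W$. If $\liminf\theta^2\kappa>1$, a randomized polynomial-time test distinguishes $Y=W$ from $Y=\theta\mathcal J(aa^T)+W$ with vanishing errors. If $\limsup\theta^2\kappa<1$, no test does.

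Here $Y$ is the sufficient statistic for observing $\theta aa^T$ in Gaussian noise of precision $(p/2)\mathcal J$.

## VI. Conclusion

In the setting of Section II-A, the effect of an unknown structured noise on the limit of detection is captured by one computable number $\kappa$. For $p\ll n$, the rest of the spectrum of the same operator determines the optimal power below that limit.

Several cases are not settled here: models with $d$ of order $np$, complex or non-Gaussian data, and signals above the cap of Theorem 2 when Theorem 4 does not apply. The analysis is asymptotic, and it makes no claim about the accuracy of the estimator on small arrays.

## Appendix

We use Wick's formula and the equivalence of moments of Gaussian polynomials of bounded degree [22]. We also use Gaussian concentration [23] in the following form. If $f$ is an $\ell$-Lipschitz function of independent $\mathcal N(0,1/p)$ variables, then

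$$\mathbb E\exp\{p(f-\mathbb Ef)^2/(6\ell^2)\}\le2. \tag{16}$$

Let $\bar a$ be the projection of $a$ onto the ball of radius 2. For $a\sim\mathcal N(0,I/p)$ we have $\bar a=a$ except with probability $e^{-cp}$. Since $\operatorname{Tr}M_{\bar a}^k$ is $C$-Lipschitz, it follows that $\operatorname{Var}(\operatorname{Tr}M_a^k)=O(1/p)$.

A *network* is a finite multigraph without loops, with an array at each vertex that has one index for each incident edge. Its *value* is the product of the arrays, summed over all indices.

Call a four-index array, with index ranges of size $O(p)$, *tame* if it has operator norm $O(p^{-1/2})$ whenever one index labels the rows and the other three label the columns. A tame array has Frobenius norm $O(1)$. If $\mathcal J$ is a bounded self-adjoint operator on $\mathrm{Sym}$ with entries $\mathsf J_{ijkl}$, then $\mathsf J/p$ is tame. Indeed, for a unit vector $x$,

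$$\sum_{jkl}\Big(\sum_ix_i\mathsf J_{ijkl}\Big)^2=\sum_j\big\|\mathcal J\big(\tfrac12(xe_j^T+e_jx^T)\big)\big\|_F^2\le p\|\mathcal J\|^2.$$

*Lemma 4:* The absolute value of a network is at most the product of the Frobenius norms of its arrays. If a tame vertex is joined to another vertex by exactly one edge, its factor in this product may be replaced by $O(p^{-1/2})$.

*Proof:* Merging two vertices along all their common edges is a matrix product and creates no loop. Merge repeatedly, using $\|XY\|_F\le\|X\|_F\|Y\|_F$. For the second claim, begin with the two given vertices and use $\|XY\|_F\le\|X\|\|Y\|_F$. □

*Lemma 5:* Let $\mathsf T$ be tame, and symmetric in its first two and in its last two indices. Let $\xi$ be a standard Gaussian vector, and define
$$F_{ij}=\sum_{kl}\mathsf T_{ijkl}(\xi_k\xi_l-\delta_{kl}),\qquad\mathcal T_{(ik),(jl)}=2\mathsf T_{ijkl}.$$
Then $\mathbb E\operatorname{Tr}F^k=\operatorname{Tr}\mathcal T^k+O(p^{-1/2})$ for fixed $k\ge3$, and $\|F\|\le\|\mathcal T\|+o_P(1)$.

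*Proof:* Wick's formula expresses $\mathbb E\operatorname{Tr}F^k$ as a sum of networks. Each consists of a $k$-cycle and $k$ further edges that pair the Gaussian indices. Centering excludes loops.

If some edge of the cycle is not duplicated by a pair, Lemma 4 gives $O(p^{-1/2})$. Otherwise the $k$ pairs duplicate the $k$ cycle edges. There are $2^k$ such pairings, each of value $2^{-k}\operatorname{Tr}\mathcal T^k$.

For even $k$ and $\delta>0$, Markov's inequality now gives
$$\Pr\{\|F\|>\|\mathcal T\|+\delta\}\le\frac{C\|\mathcal T\|^{k-2}+o(1)}{(\|\mathcal T\|+\delta)^k},$$
where $C$ bounds $\|\mathcal T\|_F^2$. Let $p\to\infty$ and then $k\to\infty$. □

*Proof of Lemma 1:* Since $\mathcal J(I)=0$, the matrix $M_a$ has trace zero. It equals the matrix $F$ of Lemma 5 with $\xi=\sqrt p\,a$ and $\mathsf T=\mathsf J/p$, for which $\mathcal T=\mathcal S$. Tameness gives $\mathbb E\|M_ax\|^2\le C\|x\|^2/p$. This proves (i).

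In (ii), terms containing a single signal are given by Lemma 5 for $k\ge3$. For $k=2$ they follow from $\mathbb E\|M_a\|_F^2=2\|\mathcal J\|_F^2/p^2=\mu_2$. Every other term contains a product $M_{a_i}M_{a_j}$ with $i\ne j$. Such a term has mean zero if $k=2$. For $k\ge3$, use $\mathbb E\|M_{a_i}M_{a_j}\|_F^2\le C/p$, the bound $\|M_a\|_F\le C\|a\|^2$ and the Cauchy–Schwarz inequality. □

*Proof of Theorem 1:* Adding $K-1$ independent signals is the same randomization under both hypotheses, so we may take $K=1$. Write $\lambda=\theta\gamma$. Passing to a subsequence, assume that $p/n$ converges.

*Case 1: $p/n\to0$.* Let $\mathcal J=\mathcal J_{\Psi_0}$ and $N_a=aa^T-\Psi_0M_a\Psi_0$. By (3), $N_a$ is orthogonal to every $B_u$, so $N_a\in\mathcal L$. Also
$$\operatorname{Tr}N_a=\|a\|^2-a^T\mathcal J(\Psi_0^2)a=1+o_P(1),$$
because $\mathcal J(\Psi_0^2)$ has trace zero and Frobenius norm $O(\sqrt p)$. Hence, for a small fixed $\delta>0$, the set
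$$\mathcal G=\{a:\ \|a\|\le2,\ \theta^2\|M_a\|\le1-\delta,\ |\operatorname{Tr}N_a|\le2\}$$
has probability tending to one.

Let $\Xi$ be a centered Gaussian element of $\mathcal L$ with covariance $(\gamma/p)\mathrm{Id}$. A union bound over a net of the unit sphere gives $\|\Xi\|=O_P(\gamma^{1/2})$. Consider an auxiliary experiment with independent observations $y_1,\dots,y_n,\Xi'$:
$$Q_0:\ y_i\sim\mathcal N(0,\Psi_0),\ \ \Xi'=\Xi;\qquad Q_a:\ y_i\sim\mathcal N(0,\Psi_0+\lambda\Psi_0M_a\Psi_0),\ \ \Xi'=\Xi+\lambda N_a .$$
The law $Q_a$ is well defined for $a\in\mathcal G$ and large $p$.

Put $\eta=\gamma^{1/4}$. When $\|\Xi'\|\le\eta$, add to each $y_i$ an independent $\mathcal N(0,\eta I+\Xi')$ vector. On the event $\|\Xi\|\le\eta/2$, the resulting snapshots have covariance
$$\Psi=\Psi_0+\eta I+\Xi\ \text{ under }Q_0,\qquad\Psi+\lambda aa^T\ \text{ under }Q_a .$$
Up to $o(1)$ in total variation, the auxiliary experiment therefore reproduces our problem with a prior on $\Psi$. The prior is the law of $\Psi$ given $\|\Xi\|\le\eta/2$. It is the same under both hypotheses, is independent of $a$, and is supported on the set $\mathcal U$ of Theorem 3.

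Let $\Lambda=\mathbb E_a[1_{\mathcal G}\,dQ_a/dQ_0]$ and $D_a=\Psi_0^{1/2}M_a\Psi_0^{1/2}$. Gaussian integration gives
$$\mathbb E_0\Lambda^2=\mathbb E_{a,a'}\Big[1_{\mathcal G}(a)1_{\mathcal G}(a')\det(I-\lambda^2D_aD_{a'})^{-n/2}\,e^{\theta^2\gamma p\langle N_a,N_{a'}\rangle}\Big].$$
We have $\operatorname{Tr}D_aD_{a'}=a'^TM_aa'$ and $\langle N_a,N_{a'}\rangle=a'^TF_aa'$, where $F_a=N_a-\mathcal J(\Psi_0N_a\Psi_0)$. For $\|X\|_F\le1/2$, the power series gives $-\log\det(I-X)\le\operatorname{Tr}X+\|X\|_F^2$. So the logarithm of the integrand is at most
$$\tfrac12p\theta^2a'^TM_aa'+\theta^2\gamma p\,a'^TF_aa'+\tfrac12\theta^4\gamma^2p\,\|D_aD_{\bar a'}\|_F^2. \tag{17}$$

Fix $a\in\mathcal G$ and a constant $s>0$. Both $\operatorname{Tr}F_a=\operatorname{Tr}N_a$ and $\|F_a\|_F$ are bounded. Therefore
$$\mathbb E_{a'}e^{s\gamma p\,a'^TF_aa'}=\det(I-2s\gamma F_a)^{-1/2}\to1.$$
The function $g(a')=\|D_aD_{\bar a'}\|_F$ is $C$-Lipschitz, and has mean $O(p^{-1/2})$ by Lemma 1(i). By (16), $\mathbb Ee^{cpg^2}\le C$. Jensen's inequality then gives $\mathbb Ee^{s\gamma^2pg^2}\to1$. Both limits are uniform on $\mathcal G$.

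Apply Hölder's inequality to the three terms of (17), using for the first an exponent $w>1$ with $w(1-\delta)<1$. The expectation over $a'$ is at most
$$(1+o(1))\det(I-w\theta^2M_a)^{-1/(2w)}=(1+o(1))\exp\Big\{\sum_{k\ge2}\frac{w^{k-1}\theta^{2k}\operatorname{Tr}M_a^k}{2k}\Big\}.$$
On $\mathcal G$ this series is dominated by a fixed geometric series, and $\operatorname{Tr}M_a^k=\mu_k+o_P(1)$ for each $k$. Letting $p\to\infty$ and then $w\downarrow1$ yields
$$\mathbb E_0\Lambda^2\le e^v+o(1)=O(1). \tag{18}$$
By the Cauchy–Schwarz inequality, any test whose false alarm probability tends to zero has power tending to zero, both averaged over the prior. This proves the claim.

*Case 2: $p/n\to c>0$.* Now $d=o(p^2)$, so $\kappa=\kappa_0+o(1)$ by Corollary 1, whose proof does not use this theorem. Keep $\Psi=\Psi_0$ fixed. Given $a$ and the waveform $s\in\mathbb R^n$, the data matrix is a Gaussian shift by $\sqrt\lambda\,as^T$.

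Restrict the likelihood ratio to the event
$$\mathcal G'=\{\|s\|^2\le(1+\delta)n,\ \|\Psi^{-1}a\|^2\le(1+\delta)\kappa_0\},$$
whose probability tends to one. Integrating over $a'$ and then $s'$ gives
$$\mathbb E_0\Lambda^2\le\mathbb E\big[1_{\mathcal G'}(a,s)\,e^{\lambda(s^Ts')\,a^T\Psi^{-1}a'}\big]\le\big(1-(1+\delta)^2\theta^2\kappa_0\big)^{-1/2}.$$
This is bounded for small $\delta$, and we conclude as before. □

*Proof of Lemma 2:* Expand (8) according to the positions occupied by noise. The term with no noise is $\operatorname{Tr}\Theta^k$.

A term with noise in $j$ specified positions, $0<j<k$, is $m^{j/2}/(m)_j$ times a sum over distinct $j$-tuples. Its second moment is $m^j/(m)_j$ times a sum of $j!$ networks, whose vertices carry $2\mathcal K/p$ or $\Theta$. If $k\ge3$, some $\Theta$ vertex is joined to a noise vertex by exactly one edge. The noise array is tame up to a factor $p^{o(1)}$, so Lemma 4 bounds the network by $p^{-1/2+o(1)}$. If $k=2$, the second moment is $(2/p)\langle\Theta,\mathcal K\Theta\rangle=o(1)$.

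The remaining term is
$$Z_k^\circ=\frac{m^{k/2}}{(m)_k}\sum_{\rm distinct}\operatorname{Tr}(W_{i_1}\cdots W_{i_k}).$$
Since $\|\mathcal K\|_F=O(p)$, Lemma 4 shows that each trace has bounded second moment. Each trace is a Gaussian polynomial of bounded degree, so all its fixed moments are bounded.

Consider the expectation of a product of such statistics, of total length $\ell$. Its prefactor is $(1+o(1))m^{-\ell/2}$. A term vanishes if some block index occurs only once. Among the other terms, those in which an index occurs at least three times number $O(m^{(\ell-1)/2})$, and are negligible.

What remains is a sum over pairings of the $\ell$ positions, with no pair inside a single trace. Each pairing contributes $1+o(1)$ times a network whose vertices carry $2\mathcal K/p$. By Lemma 4, replacing $\mathcal K$ by $\mathcal J$ one vertex at a time costs $o(1)$. After this replacement, a network is negligible if two of its vertices are joined by exactly one edge.

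In a surviving pairing, consecutive positions of a trace of length $k\ge3$ must be paired with consecutive positions of another trace. The pairing therefore embeds the $k$-cycle in another cycle, which must also have length $k$. There are $2k$ such matchings, each of value $\operatorname{Tr}\mathcal S^k$.

The traces of length two are then paired among themselves in closed chains. A chain of $j$ traces has value $\operatorname{Tr}(2\mathcal J/p)^j=O(p^{2-j})$, so only $j=2$ survives. Its two matchings contribute $2\operatorname{Tr}\mathcal S^2=4\mu_2$.

The surviving terms are exactly those of Wick's formula for independent variables with variances $2k\mu_k$. □

*Proof of Lemma 3:* (i) Clipping is the Frobenius projection onto a convex set that contains $\Psi$. When all $\|a_j\|\le2$, we have $\|\Sigma-\Psi\|_F\le Ct$ and $\|\Sigma\|\le Ct$. Conditionally on such steering vectors,
$$\mathbb E\|P_{\mathcal L}(S_0-\Sigma)\|_F^2\le2d\|\Sigma\|^2/n_0.$$
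Hence $\|\hat\Psi-\Psi\|_F^2/p=O_P\big(t^2/p+t^{q+2}d/(np)\big)=o_P(1)$.

(ii) Let $\mathcal D$ denote the first $n_0$ snapshots together with the steering vectors of the signals that are not weak. Let $\mathcal I$ be the mutual information between $\mathcal D$ and the weak steering vectors. Write $R_w=\sum_{j\ \rm weak}\lambda_ja_ja_j^T$. Since $\Sigma-R_w\succeq I/b$,
$$\mathcal I\le n_0\,\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma-R_w)\big)\le\tfrac14n_0b^2\,\mathbb E\|R_w\|_F^2\le Cp\,t^{2-q}.$$

Let $f$ be the trace in the statement, with each $a_j$ replaced by $\bar a_j$. For fixed $\mathcal D$, it is $Ct^k$-Lipschitz in the weak vectors. Let $\bar f(\mathcal D)$ be its mean over an independent copy of those vectors. By Lemma 1(ii),
$$\bar f=\hat\mu_k\sum_{j\ \rm weak}\theta_j^k+O(t^kp^{-1/2}).$$
Inequality (16) applies to $f-\bar f$ under the product of the marginal laws. The Donsker–Varadhan inequality [23] transfers it to the joint law:
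$$\mathbb E(f-\bar f)^2\le Ct^{2k}(\mathcal I+\log2)/p\le C(t^{2k+2-q}+t^{2k}/p)\to0.\qquad\square$$

*Proof of Theorem 2:* Condition on the steering vectors and the first $n_0$ snapshots. The $Y_i$ then have the form required in Lemma 2, with
$$\Theta=\sum_j\theta_j\hat{\mathcal J}(a_ja_j^T),\qquad\mathcal K=\frac n{mn_1}\hat{\mathcal J}(\Sigma\otimes\Sigma)\hat{\mathcal J}.$$
With probability tending to one, $\|\Theta\|_F\le Ct$ and $\|\mathcal K\|\le Ct^2$. Lemma 3(i) gives $\|\Sigma\otimes\Sigma-\hat\Psi\otimes\hat\Psi\|_F=o_P(p)$, so (4) implies $\|\mathcal K-\hat{\mathcal J}\|_F=o_P(p)$. Lemmas 2 and 3(ii), together with (6), now yield
$$Z_k=\hat\mu_k\sum_j\theta_j^k+Z_k^\circ+o_P(1),\qquad\hat\mu_k=\mu_k+o_P(1),\qquad\hat\kappa=\kappa+o_P(1), \tag{19}$$
where the $Z_k^\circ$ are asymptotically independent $\mathcal N(0,2k\mu_k)$.

Put $y_j=(\theta_j\sqrt{\hat\kappa}/(1+\varepsilon/2))^r$, with $y_j=0$ for $j>K$, and let $\Delta_i=\hat P_i-\sum_jy_j^i$. For even $k\ge4$ we have $\mu_k\ge\kappa^k$. By (19), $\Delta_i$ is therefore asymptotically centered normal, with variance at most $2ri(1+\varepsilon/2)^{-2ri}$. Choose $r$ so large that
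$$\Big(\frac{1+\varepsilon}{1+\varepsilon/2}\Big)^r>2^{\bar K+2}\qquad\text{and}\qquad\Pr\Big\{\max_i|\Delta_i|>\frac1{4\bar K}\Big\}\le\alpha+o(1).$$
The first condition also implies $(1+\varepsilon/2)^r>2^{\bar K+2}$.

Let $e_k$ be the elementary symmetric functions of the $y_j$. Modulo $z^{\bar K+1}$,
$$\sum_k\hat e_kz^k=\Big(\sum_ke_kz^k\Big)\exp\Big\{\sum_i(-1)^{i-1}\Delta_iz^i/i\Big\}.$$
Suppose that all $|\Delta_i|\le1/(4\bar K)$. Comparison with $(1-z)^{-1/(4\bar K)}$ shows that each nonconstant coefficient of the exponential has modulus at most $1/(4\bar K)$. Hence $|\hat e_k-e_k|\le\frac14\max_je_j$ for $k\le\bar K$, and so $e_{\hat K}\ge\frac12\max_je_j$.

Let $\pi_k=y_1\cdots y_k$, with $\pi_0=1$. Since $\pi_k\le e_k\le2^{\bar K}\pi_k$,
$$\pi_{\hat K}\ge2^{-\bar K-1}\max_k\pi_k>0 .$$
Comparing $\pi_{\hat K}$ with its neighbors gives $y_{\hat K+1}\le2^{\bar K+1}$ and, if $\hat K\ge1$, $y_{\hat K}\ge2^{-\bar K-1}$. As $\hat\kappa/\kappa\to1$ in probability, the choice of $r$ turns these two bounds into the two inequalities of (13).

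For each $r$ the error bound is uniform in the unknown parameters, and $\alpha$ may be taken to zero as $r$ grows. A diagonal argument gives the last assertion. □

*Proof of Theorem 3:* For fixed $\bar k$, (19) holds uniformly over $\mathcal L_{2b}$. By (6), each $\mu_k$ varies by $o(1)$ on $\mathcal U$. The series (14) has uniformly geometric tails, and $v\ge\theta^4\kappa^2/8$ is bounded away from zero. So if $\bar k\to\infty$ slowly enough, then $\hat v=v+o_P(1)$, and $Z$ is asymptotically $\mathcal N(0,v)$ without the signal and $\mathcal N(v,v)$ with it. This proves (ii).

For (i), use the auxiliary experiment from Case 1 of Theorem 1, and compute $Z$ from the snapshots that it generates. Pass to a subsequence along which $v$ converges and $(Z,\Lambda)$ converges in law under $Q_0$ to $(Z_\infty,\Lambda_\infty)$. We keep the letter $v$ for the limit.

By (18), $\Lambda$ is uniformly integrable. The two limit laws of $Z$ therefore imply
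$$\mathbb E[\Lambda_\infty\mid Z_\infty]=e^{Z_\infty-v/2}.$$
The right side has second moment $e^v$, while $\mathbb E\Lambda_\infty^2\le e^v$ by (18). Hence $\Lambda_\infty=e^{Z_\infty-v/2}$.

For any test $\varphi$ and any $c>0$,
$$\mathbb E_0[\varphi\Lambda]\le c\,\mathbb E_0\varphi+\mathbb E_0(\Lambda-c)_+ .$$
Take $c=e^{z_\alpha\sqrt v-v/2}$. For a test as in (i), the right side is at most $\Phi(\sqrt v-z_\alpha)+o(1)$. Up to $o(1)$, the left side is the power averaged over a prior on $\mathcal U$. □

*Proof of Theorem 4:* We have $d=\frac p2\operatorname{Tr}\Omega\le\nu p^2/2$. Hence
$$\kappa\ge\langle I,\mathcal S(I)\rangle/p=2\operatorname{Tr}\mathcal J_\Psi/p^2\ge(1-\nu)/b^2.$$

The $2\bar K+1$ intervals $(t_i,t_i^{3q})$ are disjoint, so at least $\bar K+1$ of them contain no $\theta_j$. The median satisfies (13) if the estimates at those scales do. After replacing $\alpha$ by $\alpha/(2\bar K+1)$, it suffices to analyze one such scale $t$.

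Thus the first $h\ge0$ signals have $\theta_j\ge t^{3q}$, and the others are weak. Note that $t$ satisfies (11), and that $t^C\gamma\to0$ for every constant $C$. Write
$$A=[a_1,\dots,a_h],\qquad\Lambda_s=\operatorname{diag}(\lambda_1,\dots,\lambda_h),\qquad\Sigma_w=\Psi+R_w.$$
All bounds below hold with probability tending to one.

*Step 1: A feasible point.* The first $n_0$ snapshots form the matrix $A\Lambda_s^{1/2}s+X_w$. Here $s$ is $h\times n_0$, and $X_w$ has independent $\mathcal N(0,\Sigma_w)$ columns. Let the columns of $O$ be an orthonormal basis of the row space of $s$. Put
$$J_0=sO/\sqrt{n_0},\qquad G_0=X_wO/\sqrt{n_0},\qquad\tilde A=A\Lambda_s^{1/2}J_0+G_0,\qquad\tilde R=\tilde A\tilde A^T.$$
Then $J_0J_0^T=I+o_P(1)$, $\|G_0\|_F^2=O_P(t^q\gamma^2)$, and
$$S_0-\tilde R-\Psi=E_0+R_w-G_0G_0^T,\qquad E_0=X_wX_w^T/n_0-\Sigma_w. \tag{20}$$

For a unit vector $x$, the quantity $x^T\Pi(E_0)x=\langle\Pi(xx^T),E_0\rangle$ is an average of $n_0$ centered Gaussian quadratic forms with bounded Frobenius norm. Bernstein's inequality and a net give $\|\Pi E_0\|=O_P(\sqrt{p/n_0})=o_P(\tau)$. The other two terms in (20) have Frobenius norm $o_P(\tau)$. So $\tilde R$ is feasible in (15).

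Also $\tilde AJ_0^{-1}\Lambda_s^{-1/2}=A+o_P(1)$ and $A^TA=I+o_P(1)$. Therefore $\tilde R$ has rank $h$, its nonzero eigenvalues are at least $t^{3q}\gamma/2$, and its range $V$ satisfies $\|P_V-AA^T\|=o_P(1)$.

*Step 2: Geometry.* Let $\Gamma=I-\Omega-\Pi(AA^T)$. We claim that
$$\|\Gamma P_V\|_F=o_P(1),\qquad P_{V^\perp}\Gamma P_{V^\perp}\succeq cP_{V^\perp},\qquad\|\Pi X\|_F\ge c\|X\|_F\ \ (X\in\mathbb T_V). \tag{21}$$
We use the following consequence of the Cauchy–Schwarz inequality, valid for any symmetric matrices $L_u$:
$$\Big\|\sum_uL_uQL_u\Big\|_F\le\Big\|\sum_uL_u^2\Big\|\,\|Q\|_F. \tag{22}$$

Put $E=P_{\mathcal L}(AA^T)$, so that $\Gamma=I-AA^T-\Omega+E$. The mean of $E$ is $hI/p$. Its centered part has the form in Lemma 5, where $\mathcal T$ is a direct sum of $h$ copies of $Q\mapsto\frac2p\sum_uL_uQL_u$. By (22), $\|E\|\le\nu+o_P(1)$. Since $\limsup2\nu<1$, this proves the second claim.

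The Wick decomposition of $P_{\mathcal L}(aa^T)a$ has linear part $\Omega a+a/p$. Its cubic part has mean squared norm at most $6d/p^3$. For $i\ne j$, $\mathbb E\|P_{\mathcal L}(a_ia_i^T)a_j\|^2\le C/p$. Thus $(E-\Omega)A=o_P(1)$, which proves the first claim.

Since $\|P_V-P_{\operatorname{range}A}\|=o_P(1)$, it suffices to prove the third claim on $\mathbb T_{\operatorname{range}A}$. Every element of this space can be written as $X=AY^T+YA^T$ with $\|X\|_F^2\ge(2-o_P(1))\|Y\|_F^2$. Let $\tilde L_u=I_h\otimes L_u$ be the Kronecker product, and $\xi=\sqrt p\operatorname{vec}A$. Then
$$\|P_{\mathcal L}X\|_F^2=(\operatorname{vec}Y)^TG_1\operatorname{vec}Y,\qquad G_1=\frac4p\sum_u\tilde L_u\xi\xi^T\tilde L_u,\qquad\|\mathbb EG_1\|\le2\nu .$$
The centered part of $G_1$ has the form in Lemma 5, with the tame array
$$\mathsf T_{ijkl}=\frac2p\sum_u\big[(\tilde L_u)_{ik}(\tilde L_u)_{jl}+(\tilde L_u)_{il}(\tilde L_u)_{jk}\big].$$
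The corresponding map is $\mathcal T(Q)=\frac4p\sum_u[\tilde L_u\operatorname{Tr}(\tilde L_uQ)+\tilde L_uQ^T\tilde L_u]$. By (22), its norm is at most $4h/p+2\nu$. Hence $\|G_1\|\le4\nu+o_P(1)$ and $\|P_{\mathcal L}X\|_F^2\le(2\nu+o_P(1))\|X\|_F^2$. This proves the third claim.

*Step 3: Accuracy of (15).* Let $D=\hat R-\tilde R$, $D_\perp=P_{V^\perp}DP_{V^\perp}\succeq0$ and $D_T=D-D_\perp$. Optimality gives $\langle I-\Omega,D\rangle\le0$. By (21),
$$c\operatorname{Tr}D_\perp-o_P(1)\|D_T\|_F\le\langle\Gamma,D\rangle\le C\|\Pi D\|_F,\qquad c\|D_T\|_F\le\|\Pi D\|_F+\operatorname{Tr}D_\perp .$$
Since $D_T$ has rank at most $2h$, these imply $\|D\|_*\le C\|\Pi D\|_F$. Feasibility of both matrices gives $\|\Pi D\|_F^2=\langle\Pi D,D\rangle\le2\tau\|D\|_*$. Therefore $\|D\|_*\le C\tau$.

*Step 4: Removing the strong signals.* By Weyl's inequality, $\dim U=h$. With $P=P_{U^\perp}$, it also gives $\|P\hat R\|\le C\tau$, and hence $\|P\tilde R\|\le C\tau$. Since $\tilde R\preceq2\tilde R^2/(t^{3q}\gamma)$, we obtain $\|P\tilde A\|^2\le Ct^{-q}\gamma$. Consequently
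$$\gamma^{-1}\|PA\Lambda_sA^TP\|_F=O_P(t^{-q}+t^q\gamma)=O_P(t^{-q}). \tag{23}$$

By (20), Step 3 and the calculation in Lemma 3(i), $\|\hat\Psi-\Psi\|_F^2=o_P(p)$. Enlarging the model by $\mathbb T_U$ changes $\mathcal J_{\hat\Psi}$ by a bounded operator of rank at most $hp$. So $\|\hat{\mathcal J}-\mathcal J_\Psi\|_F=o_P(p)$.

Finally, $\hat{\mathcal J}(X)=\hat{\mathcal J}(PXP)$. The $Y_i$ therefore have the same conditional law as if the covariance were $\Sigma_w+PA\Lambda_sA^TP$. By (23), the last summand changes $\operatorname{Tr}\Theta^k$ by $O_P(t^{k-1-q})=o_P(1)$. Lemmas 2 and 3(ii) now give (19), with the sum restricted to the weak signals. The proof of Theorem 2 yields (13) for those signals, and adding $h$ completes the proof. □

*Proof of Corollary 1:* Let $\mathcal J^0=\Psi^{-1}\otimes\Psi^{-1}$. The map associated with it by (5) is
$$\mathcal S^0(Q)=p^{-1}[\Psi^{-1}\operatorname{Tr}(\Psi^{-1}Q)+\Psi^{-1}Q^T\Psi^{-1}],$$
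whose norm is $\kappa_0+O(1/p)$. By (4), $\mathcal J^0-\mathcal J_\Psi$ is positive semidefinite of rank $d$, with nonzero eigenvalues in $[b^{-2},b^2]$. The first inequality follows from the identity in (6).

For the second, Lemma 1 and the variance bound after (16) give
$$\kappa^4\le\mu_4=\mathbb E\operatorname{Tr}M_a^4+o(1)\le\mathbb E\|M_a\|_F^4+o(1)=\mu_2^2+o(1).$$
Since $\mathcal J_\Psi$ and $\mathcal J^0-\mathcal J_\Psi$ are both positive semidefinite,
$$\mu_2=\frac2{p^2}\|\mathcal J_\Psi\|_F^2\le\frac2{p^2}\big(\|\mathcal J^0\|_F^2-db^{-4}\big)=\kappa_0^2-\frac{2d}{b^4p^2}+O(1/p).\qquad\square$$

*Proof of Corollary 2:* Generate independent copies $G_1,\dots,G_m$ of $W$, with average $\bar G$, and set $Y_i=Y+\sqrt m\,(G_i-\bar G)$. Given $a$, these matrices are independent and satisfy Lemma 2 with $\mathcal K=\mathcal J$. For even $k\ge4$, the signal shifts $Z_k$ by $\theta^k\mu_k+o_P(1)$. This is asymptotically at least $(\theta^2\kappa)^{k/2}/\sqrt{2k}$ standard deviations. Letting $k$ grow slowly proves the first claim.

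For the second, restrict the likelihood ratio to $\|a\|\le2$ and $\theta^2\|M_a\|\le1-\delta$. Its second moment contains only the first term of (17), and is bounded as in (18). □
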